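# ANCHOR: The Least Objective Drift Needed for Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive data generator makes a learner robust by moving the training distribution, and the learner's guarantees degrade with the resulting objective drift. We determine how much of this drift is necessary. Over long horizons, a total drift budget $D$ yields worst-universe loss within a factor $1/(1-e^{-D})$ of the minimax value, for any number $N$ of universes, and this factor is optimal. At horizon $T$, we give upper and lower bounds for every interval-regret guarantee of a black-box learner. They match up to constants when $D\ge\ln T$ and $N$ is polynomially large in $T$. For square-root regret, the optimal excess loss has order $\sqrt{\ln N/T}+(\ln^3N/(TD^3))^{1/5}$. Finally, if movement is charged through KL trust regions, accuracy $\varepsilon\ge1/N$ costs order $\sqrt{\ln N\,\ln(1/\varepsilon)}$, so KL accounting can overstate the necessary drift by an unbounded factor.

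## 1 Introduction

Many training systems reweight their data sources toward those on which the current model performs poorly. Examples include boosting (Freund and Schapire, 1999), robust optimization (Chen et al., 2017), and group distributionally robust optimization (Soma et al., 2022). PRAXIS (2026) calls the sources *universes* and the reweighting policy a *Generator*, and it assigns a cost to adaptation. Its Theorem 5.14 charges the Learner for cumulative objective drift, and its Theorem 5.4 bounds that drift through KL trust regions. These results leave open how much drift the Generator needs in order to make the Learner robust. A frozen Generator causes none, but can lose a factor of $N$ on the worst universe. Multiplicative weights reaches accuracy $\varepsilon$ with drift $O(\ln N/\varepsilon)$. Methods that query running averages (Nesterov and Shikhman, 2015; Cutkosky, 2019) move only logarithmically, but their analysis calls for a Learner that solves each mixture exactly. We introduce ANCHOR, a Generator for Learners that merely track their objective, and prove lower bounds that hold against every Generator.

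Our contributions are: i) the exact long-horizon price of a drift budget, $1/(1-e^{-D})$; ii) the finite-horizon trade-off among drift, Learner regret, and robustness; iii) the optimal order of the total KL trust-region budget.

## 2 Preliminaries

Let $\mathcal U$ be a set of $N\ge2$ universes, and put $n=\ln N$. An *instance* consists of a model class $\Theta$ and losses $L(\theta,u)\in[0,1]$. In PRAXIS, $L$ is the rescaled augmented loss with the archive held fixed, which isolates the Generator's share of the drift. For $q\in\Delta(\mathcal U)$, define
$$F_q(\theta)=\mathbb E_{u\sim q}L(\theta,u),\qquad H(q)=\inf_\theta F_q(\theta),\qquad V=\max_qH(q).$$
By the minimax theorem, $V$ is the optimal worst-universe loss of a randomized predictor. We write $\mathrm{TV}(q,q')=\frac12\|q-q'\|_1$. The symbols $c,C,C_0,C_1$ denote positive absolute constants, and $O(\cdot)$ and $\asymp$ hide only such constants.

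## 3 Problem Formulation

In round $t=1,\dots,T$, the Generator announces $q_t$ and the Learner returns $\theta_t$. Let $\ell_t=L(\theta_t,\cdot)$. The Generator observes a probe $\hat\ell_t\in[0,1]^N$ whose conditional mean, given everything before it, is $\ell_t$. At the end it chooses weights $\omega\in\Delta(\{1,\dots,T\})$. The resulting randomized predictor has robust loss
$$W=\max_u\sum_t\omega_t\ell_t(u)\ \ge\ V.$$
The Generator may be randomized. It does not know the instance.

The one-step objective drift of PRAXIS satisfies
$$\delta_t:=\sup_\theta|F_{q_{t+1}}(\theta)-F_{q_t}(\theta)|\le \mathrm{TV}(q_{t+1},q_t)\le\sqrt{\mathrm{KL}(q_{t+1}\Vert q_t)/2}.$$
Accordingly, set
$$\mathrm{Move}=\sum_{t<T}\mathrm{TV}(q_{t+1},q_t),\qquad \mathrm{Len}=\sum_{t<T}\sqrt{\mathrm{KL}(q_{t+1}\Vert q_t)}.$$
A Generator has **budget $D$** if $\mathrm{Move}\le D$ on every run. This implies $\sum_t\delta_t\le D$. Lemma 5.3 transfers our lower bounds to budgets on $\sum_t\delta_t$ itself.

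For an interval $I$ of rounds with average mixture $\bar q_I$, the Learner's average regret is
$$R(I)=\frac1{|I|}\sum_{t\in I}F_{q_t}(\theta_t)-H(\bar q_I).$$
A *profile* is a nonincreasing function $\rho:\mathbb N\to[0,\infty)$ for which $m\rho(m)$ is nondecreasing. A Learner is **$\rho$-tracking** if $\mathbb ER(I)\le\rho(|I|)$ for every Generator and every fixed interval $I$. It is **exact** if $F_{q_t}(\theta_t)=H(q_t)$ in every round.

Exact Learners are $0$-tracking, and $\zeta$-approximate minimizers have profile $\rho\equiv\zeta$. Strongly adaptive online learners (Daniely et al., 2015) have $\rho(m)\propto m^{-1/2}$, with a coefficient polylogarithmic in $T$. The quantity we study is
$$\varepsilon^*(T,D,N,\rho)=\inf_{\text{budget-}D\text{ Generators}}\ \sup\ (\mathbb EW-V),$$
where the supremum is over instances, $\rho$-tracking Learners, and probes. All our lower bounds use noiseless probes.

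## 4 Solution Approach

ANCHOR maintains two distributions. A fast distribution $z_t$ searches for hard universes but receives only a small share of the training mixture. The remaining share goes to a slow anchor, which accumulates what the search has found.

### 4.1 Stages and Weights

Fix integers $S,m\ge1$ with $Sm\le T$, and reals $\beta,D_0>0$. Split the first $Sm$ rounds into consecutive stages $I_1,\dots,I_S$ of length $m$. Set
$$x_0=e^{-D_0/2},\quad x_s=x_0+\frac sS(1-x_0),\quad A_s=x_s^2,\quad a_s=A_s-A_{s-1},\quad r_s=\frac{a_s}{A_s}.$$
Each round $t\in I_s$ receives weight $w_t=a_s/m$.

### 4.2 Generator Update

Start with $z_1$ and the anchor $\bar q_0$ uniform. For $t\in I_s$, set
$$q_t=(1-r_s)\bar q_{s-1}+r_sz_t,\qquad z_{t+1}(u)\propto z_t(u)e^{\beta w_t\hat\ell_t(u)}. \tag{1}$$
At the end of stage $s$, the anchor becomes $\bar q_s=\bar q_{I_s}$. The fast distribution is never reset. The output weights are $\omega_t=w_t/(1-A_0)$. Any remaining rounds repeat the last mixture and receive weight zero.

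The contraction toward an anchor follows Doikov and Nesterov (2020). Here it shrinks the movement of $z_t$ that the Learner experiences.

## 5 Theoretical Analysis of Drift-Limited Generators

We treat long horizons (Section 5.1), finite horizons (Section 5.2), and KL budgets (Section 5.3). All proofs are in Appendix B.

### 5.1 Robustness under a fixed drift budget

**Theorem 5.1 (Movement and robust loss of ANCHOR).** *For every Learner, ANCHOR satisfies $\mathrm{Move}\le D_0+2\beta/S$. If $\mathbb ER(I_s)\le\bar\rho$ for every $s$, where $\bar\rho\ge0$, then*
$$(1-e^{-D_0})\,\mathbb EW\le V+S\bar\rho+\frac{2n}{\beta}+\frac{\beta}{Sm}. \tag{2}$$

**Theorem 5.2 (Exact price of a drift budget).** *Fix $D>0$.*

*(i) For every $N$ and every profile with $\rho(m)\to0$, there are budget-$D$ Generators such that*
$$\mathbb EW\le\frac{V}{1-e^{-D}}+o(1)\qquad(T\to\infty),$$
*uniformly over instances and $\rho$-tracking Learners.*

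*(ii) For every $\eta>0$ and all sufficiently large $N$, the following holds at every horizon. Each budget-$D$ Generator has an instance and an exact Learner for which*
$$V\le1-e^{-D}+\eta\qquad\text{and}\qquad\mathbb P(W=1)\ge1-\eta.$$

**Interpretation.** One unit of drift, the cost of replacing the training distribution once, gives the factor $e/(e-1)$. Five units give a robust loss within $0.7\%$ of optimal. Since $W\le1$, the theorem also shows that
$$\lim_{N\to\infty}\liminf_{T\to\infty}\varepsilon^*=\lim_{N\to\infty}\limsup_{T\to\infty}\varepsilon^*=e^{-D}.$$
The threshold budget for additive accuracy $\varepsilon$ is therefore exactly $\ln(1/\varepsilon)$. In this limit, a slowly tracking Learner needs no more drift than an exact one.

**Lemma 5.3 (From movement to objective drift).** *Fix $\tau\in(0,1)$. Multiply all losses of an instance by $\tau$, and add every vector in $\{\tau,1\}^N$ as a model that the Learner ignores. Then $V$ and $W$ are multiplied by $\tau$, the Learner remains exact or $\rho$-tracking, and $\delta_t\ge(1-\tau)\mathrm{TV}(q_{t+1},q_t)$.*

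On these instances, $\sum_t\delta_t\le D$ forces $\mathrm{Move}\le D/(1-\tau)$. Letting $\tau\to0$ shows that $1/(1-e^{-D})$ is also the optimal factor under a budget on objective drift. Taking $\tau=1/2$ transfers the next theorem, with different constants.

### 5.2 The finite-horizon frontier

Define
$$\Gamma=\min_{S\in\{1,\dots,T\}}\left\{S\,\rho(\lfloor T/S\rfloor)+\frac{n}{SD}\right\}.$$

**Theorem 5.4 (Drift, regret, and robustness).** *For all $T,N,D>0$ and every profile $\rho$,*
$$\varepsilon^*\le e^{-D/2}+4\sqrt{n/T}+8\Gamma.$$
*If $N\ge C_0T^8$, then*
$$\varepsilon^*\ge c\,\min\left\{1,\ e^{-6D}+\sqrt{n/T}+\Gamma\right\}.$$
*In particular, $\varepsilon^*\asymp\min\{1,\sqrt{n/T}+\Gamma\}$ when $N\ge C_0T^8$ and $D\ge\ln T$.*

**Interpretation.** Contracting the search by a factor of $S$ divides its drift by $S$. It also multiplies the Learner's error by $S$, and it requires the Learner to adapt within $T/S$ rounds. The lower bound says that no Generator can improve on this exchange by more than a constant factor.

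### 5.3 The cost of KL accounting

A Generator with trust-region radii $\kappa_t$ satisfies $\mathrm{Len}\le\sum_t\sqrt{\kappa_t}$. Thus $\mathrm{Len}$ limits the drift bound that trust regions can certify.

**Theorem 5.5 (Optimal KL length).** *Let $1/N\le\varepsilon\le1/8$, and consider exact Learners with noiseless probes.*

*(i) Some Generator always attains $W\le V+\varepsilon$ and $\mathrm{Len}\le C\sqrt{n\ln(1/\varepsilon)}$ in $O(n^2/\varepsilon^3)$ rounds.*

*(ii) At any horizon, a Generator that guarantees $\mathbb EW\le V+\varepsilon$ has $\mathbb E\,\mathrm{Len}\ge c\sqrt{n\ln(1/\varepsilon)}-\frac12$ on some instance.*

**Interpretation.** At fixed accuracy, the necessary drift stays bounded as $N$ grows, whereas every KL certificate grows at least as $\sqrt{\ln N}$. The Generator in (i) is multiplicative weights applied to a moving average of the observed losses.

## 6 Results for Specific Learners and Generators

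We draw out the consequences through three research questions.

**RQ1: What is the frontier for standard Learner guarantees?**

**Corollary 6.1.** *Suppose $N\ge C_0T^8$, $T\ge2$, and $D\ge\ln T$. Then $\varepsilon^*$ has the following order, capped at one.*

| Profile | Optimal excess loss |
|---|---|
| $\rho\equiv0$ | $\sqrt{n/T}$ |
| $\rho\equiv\zeta$ | $\sqrt{n/T}+\zeta+\sqrt{\zeta n/D}$ |
| $\rho(m)=m^{-1/2}$ | $\sqrt{n/T}+\big(n^3/(TD^3)\big)^{1/5}$ |

When $n\ll T$, an exact Learner attains the unconstrained rate with logarithmic drift. A Learner known only to have square-root regret needs drift of order $n^{1/6}\sqrt T$ for that rate.

**RQ2: Can smaller steps replace the anchor?** Maximizing $\langle q,\ell_t\rangle$ minus KL penalties to $q_t$ and to a uniform prior $\pi_0$ gives
$$q_{t+1}\propto q_t^{1-\alpha_t}\pi_0^{\alpha_t}e^{\eta_t\ell_t},\qquad q_1=\pi_0. \tag{3}$$
This is the full-information proximal form of the PRAXIS Generator. A rejected step corresponds to $\alpha_t=\eta_t=0$.

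**Proposition 6.2.** *For every $\varepsilon\le1/16$, there is an instance with four universes and an exact Learner with the following property. For any choices $\alpha_t,\eta_t\in[0,1]$, every run of (3) that attains $W\le V+\varepsilon$ has $\sum_t\delta_t\ge1/(160\varepsilon)$.*

Tuning these steps therefore leaves the total drift exponentially larger than the optimum $\ln(1/\varepsilon)$.

**RQ3: Does logarithmic drift suffice for SGD?**

**Corollary 6.3.** *Let $T\ge2$, let $\Theta$ be compact and convex with Euclidean diameter $d_\Theta$, and let each $L(\cdot,u)$ be convex. Suppose the Learner takes one projected SGD step per round, using unbiased subgradients of $F_{q_t}$ with norm at most $G$. With a suitable constant step size, ANCHOR attains*
$$\sum_t\delta_t\le\tfrac15\ln T+2,\qquad \mathbb E\max_uL\Big(\sum_t\omega_t\theta_t,u\Big)\le V+O\big((n+d_\Theta G)T^{-1/5}\big).$$

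## 7 Conclusion and Future Work

Robustness requires far less drift than a KL-proximal Generator produces. A budget $D$ gives exactly the factor $1/(1-e^{-D})$, and the Learner's interval regret governs the finite-horizon trade-off. Our lower bounds concern Learners known only through their regret guarantee, so they do not show that the exponent $1/5$ is optimal for SGD itself. The finite-horizon lower bound needs many universes, and the upper bounds probe every universe. Small universe sets, bandit feedback, and the drift required by an evolving archive remain open.

# Appendix

## A Related Work

**Robust Learning by Reweighting.** The usual reduction pairs a no-regret weight player with a learner (Freund and Schapire, 1999; Chen et al., 2017; Soma et al., 2022). Its standard analysis gives excess loss $O(\sqrt{n/T}+\rho(T)+n/D)$ under movement $D$, which is the $S=1$ term of our bound. Haghtalab et al. (2025) study a different cost of adaptation, the number of sampling rounds. The $\sqrt{n/T}$ iteration barrier is due to Klein and Young (2015). We rederive it in our protocol because the same construction gives the new term $\Gamma$.

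**Averaging and Contraction.** Fictitious play (Robinson, 1951) and the methods of Nesterov and Shikhman (2015) and Cutkosky (2019) query running averages. Logarithmic movement with an exact Learner is implicit in that work, and it corresponds to $S=T$ here. The telescoping argument for Theorem 5.1 belongs to the same family, with Doikov and Nesterov (2020) the closest in form. The expression $1-e^{-D}$ also arises in continuous greedy (Calinescu et al., 2011). Our additions are the optimal constant, the treatment of tracking Learners, and the matching drift lower bounds. Those bounds borrow the use of staggered offsets to hide functions from Nemirovski (1994). Theorem 5.5(i) uses the momentum idea of Polyak (1964).

**Movement in Optimization.** Altschuler and Talwar (2018) trade switching against regret for arbitrary loss sequences. Our Generator needs only a robust output, so it may have large regret itself. Gupta et al. (2021) bound path lengths of gradient methods, including square-root-logarithmic bounds for quadratics. Bubeck et al. (2020) minimize movement through nested convex sets, and Martínez-Rubio and Guzmán (2026) use such movement bounds to control oracle complexity. Here movement is the constrained resource, and the oracle may lag behind the queries.

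## B Theory Proofs

### B.1 Proofs for Section 5.1

**Proof of Theorem 5.1.** Since $a_s=(x_s-x_{s-1})(x_s+x_{s-1})\le2x_s/S$ and $r_s\le\ln(A_s/A_{s-1})$,
$$\sum_sr_s\le D_0,\qquad\sum_sr_sa_s\le\frac4S,\qquad\sum_tw_t^2\le\frac4{Sm}. \tag{4}$$

*Step 1: Movement.* For $f\in[0,1]^N$, the curve $z^{(x)}\propto ze^{xf}$ has total-variation speed $\frac12\mathbb E_{z^{(x)}}|f-\mathbb E_{z^{(x)}}f|\le\frac14$. Hence $z_t$ moves at most $\beta a_s/4$ during stage $s$.

Insert the anchors between the stages, which can only lengthen the path. Going from $\bar q_{s-1}$ to the first mixture of stage $s$ costs at most $r_s$. Movement within the stage costs at most $r_s\beta a_s/4$. By convexity, so does going from the stage's last mixture to its average $\bar q_s$. By (4), the total is at most $D_0+2\beta/S$.

*Step 2: Telescoping.* For $t\in I_s$, equation (1) gives $a_sz_t=A_sq_t-A_{s-1}\bar q_{s-1}$. Because $\ell_t$ is the loss vector of a model, $\langle\bar q_{s-1},\ell_t\rangle\ge H(\bar q_{s-1})$. Averaging over the stage gives
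$$\sum_{t\in I_s}w_t\langle z_t,\ell_t\rangle\le A_s\big(H(\bar q_s)+R(I_s)\big)-A_{s-1}H(\bar q_{s-1}).$$
Sum over $s$, and use $A_s\le A_S=1$ and $0\le H\le V$:
$$\mathbb E\sum_tw_t\langle z_t,\ell_t\rangle\le V+S\bar\rho. \tag{5}$$

*Step 3: The fast distribution.* Telescoping the normalizers in (1) and applying Hoeffding's lemma gives
$$\max_u\sum_tw_t\hat\ell_t(u)\le\frac n\beta+\frac1\beta\sum_t\ln\langle z_t,e^{\beta w_t\hat\ell_t}\rangle\le\frac n\beta+\sum_tw_t\langle z_t,\hat\ell_t\rangle+\frac\beta8\sum_tw_t^2.$$
The conditional form of Hoeffding's lemma, together with Jensen's inequality, gives
$$\mathbb E\max_u\sum_tw_t(\ell_t(u)-\hat\ell_t(u))\le\frac n\beta+\frac\beta8\sum_tw_t^2.$$
Also $\mathbb E\langle z_t,\hat\ell_t\rangle=\mathbb E\langle z_t,\ell_t\rangle$ and $\max_u\sum_tw_t\ell_t(u)=(1-e^{-D_0})W$. Combining these facts with (4) and (5) proves (2). ∎

**The nested instance.** Fix $p\in(0,1)$ and integers $B\ge2$, $J\ge1$ with $B^J\le N$. Label the universes by strings in $\{1,\dots,B\}^J$, using every string. Draw a secret string $y$ uniformly. For $0\le j\le J$, let $E_j$ be the set of universes whose labels agree with $y$ in the first $j$ places. Put $E_{J+1}=\varnothing$. The models are $j=1,\dots,J+1$, with
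$$L(j,u)=1-(1-p)^{j-1}\mathbf 1[u\notin E_j].$$
The Learner returns the minimizer of smallest index. Let $\mathcal E$ be the event that it ever returns model $J+1$.

**Lemma B.1.** *In the nested instance, $V=1-(1-p)^J$, and $W=1$ outside $\mathcal E$. Moreover:*

*(a) A Generator with budget $D<Jp$ has $\mathbb P(\mathcal E)\le J/(B(Jp-D))$.*

*(b) If $B=4$, every Generator satisfies*
$$\mathbb E\,\mathrm{Move}\ge\tfrac12\big(Jp\,\mathbb P(\mathcal E)-1\big),\qquad\mathbb E\,\mathrm{Len}\ge\tfrac12\big(J\sqrt p\,\mathbb P(\mathcal E)-1\big).$$

*Proof.* Model $J+1$ has constant loss $1-(1-p)^J$, and all other models have loss one on $E_J$. This proves the claims about $V$ and $W$.

For $1\le j\le J+1$, let $t_j$ be the first round with $q_t(E_{j-1})\ge p$, or $\infty$ if there is none. Then $1=t_1\le t_2\le\cdots$. If $j\ge2$ and $t<t_j$, then
$$(1-p)^{j-2}\big(1-q_t(E_{j-1})\big)>(1-p)^{j-1}.$$
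So model $j-1$ strictly beats every model of index at least $j$, and the response depends only on $q_t$ and $y_1,\dots,y_{j-1}$. Consequently $t_j$ and $q_{t_j}$ are determined by these coordinates and the Generator's random seed. It also follows that $\mathcal E$ implies $t_{J+1}<\infty$.

Put $X_j=q_{t_j}(E_{j-1})$ and $Y_j=q_{t_j}(E_j)$, with both zero if $t_j=\infty$. For $j\le J$, uniformity of $y_j$ gives
$$\mathbb E[Y_j\mid\text{seed},y_1,\dots,y_{j-1}]=X_j/B. \tag{6}$$
Between rounds $t_j$ and $t_{j+1}$, the mass of $E_j$ changes from $Y_j$ to $X_{j+1}$. These windows share no steps. For any set $E$,
$$|\sqrt{q'(E)}-\sqrt{q(E)}|\le\|\sqrt{q'}-\sqrt q\|_2\le\sqrt{\mathrm{KL}(q'\Vert q)}.$$
Therefore
$$\mathrm{Move}\ge\sum_{j=1}^J(X_{j+1}-Y_j),\qquad\mathrm{Len}\ge\sum_{j=1}^J(\sqrt{X_{j+1}}-\sqrt{Y_j}), \tag{7}$$
since the terms with $t_{j+1}=\infty$ are nonpositive.

On $\mathcal E$, every $X_j$ is at least $p$, so a budget $D$ forces $\sum_{j\le J}Y_j\ge Jp-D$. Markov's inequality and (6) prove (a).

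For (b), let $a\in\{1/2,1\}$. Jensen's inequality and (6) give $\mathbb EY_j^a\le\frac12\mathbb EX_j^a$. Hence
$$\mathbb E\sum_{j=1}^J(X_{j+1}^a-Y_j^a)\ge\frac12\sum_{j=2}^{J+1}\mathbb EX_j^a-\frac12\ge\frac12\big(Jp^a\,\mathbb P(\mathcal E)-1\big).$$
Now apply (7). ∎

**Proof of Theorem 5.2.** For (i), take $m=\lfloor T/S\rfloor$ and let $S\to\infty$ slowly enough that $S\rho(m)\to0$. Apply Theorem 5.1 with $\beta=\sqrt S$ and $D_0=D-2/\sqrt S$.

For (ii), choose $D'>D$ close to $D$, and then $J>D'$ large, so that $1-(1-D'/J)^J\le1-e^{-D}+\eta$. Use the nested instance with $p=D'/J$ and $B\ge J/(\eta(D'-D))$. Lemma B.1(a) gives $\mathbb P(\mathcal E)\le\eta$. By averaging, the same bound holds for some fixed secret. ∎

**Proof of Lemma 5.3.** On each universe, every added model has loss at least that of every scaled original model. Thus $H$, $V$, $W$, and all regrets are multiplied by $\tau$. Consider the added model that equals one exactly where $q_{t+1}>q_t$. Its objective changes by $(1-\tau)\mathrm{TV}(q_{t+1},q_t)$. ∎

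### B.2 Proofs for Section 5.2

**Proof of the upper bound in Theorem 5.4.** Choose $S$ attaining $\Gamma$, and set
$$m=\lfloor T/S\rfloor,\qquad D_0=D/2,\qquad\beta=\min\{SD/4,\sqrt{nT}\}.$$
Then $\mathrm{Move}\le D$ and $Sm\ge T/2$. Since $W\le1$, inequality (2) gives
$$\mathbb EW-V\le e^{-D/2}+S\rho(m)+\frac{8n}{SD}+4\sqrt{n/T}.\qquad∎$$

For the lower bound, we construct a Learner that releases models gradually, as the Generator spends time or movement.

**The staircase instance.** Let $M\ge n$ be an integer with $N\ge C_1\max(M,T)^8$. Put
$$\lambda=\tfrac16\sqrt{n/M},\qquad\varepsilon=\lambda/32,\qquad\gamma=\varepsilon/M,\qquad k=\lceil\sqrt N\rceil.$$
Draw independent uniform signs $\sigma_j(u)$ for $1\le j\le M$ and $u\in\mathcal U$. Family $j$ contains one model for each set $\mathcal A$ of at most $k$ universes:
$$L((j,\mathcal A),u)=\gamma j+\big(\tfrac12+\tfrac14\sigma_j(u)\big)\mathbf 1[u\notin\mathcal A].$$
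One further model $\star$ has constant loss $\frac12+2\varepsilon$. All losses lie in $[0,1]$.

Write the best loss in family $j$ on the mixture $q$ as $\gamma j+G_j(q)$. Let $g(q)=\mathbb EG_j(q)\le\frac12$, where the expectation is over the signs. Both $G_j$ and $g$ are $1$-Lipschitz in total variation.

A *clock* is a nondecreasing sequence $j_t\in\{1,\dots,M\}$, where $j_t$ is a function of $t,q_1,\dots,q_t$. Put $j_0=0$. The *clocked Learner* returns the best model in families $1,\dots,j_t$, with fixed tie-breaking.

**Lemma B.2.** *Suppose $C_1$ is large enough. For every Generator and clock, the following hold together with probability at least $1/2$:*

*(a) $|G_j(q_t)-g(q_t)|\le\gamma/2$ for every $t$ and every $j>j_{t-1}$;*

*(b) $W\ge V+\varepsilon$.*

*Proof. Step 1: Unreleased families look alike.* Fix $q$. The optimal set $\mathcal A$ removes the $k$ largest terms $q(u)(\frac12+\frac14\sigma_j(u))$. These terms sum to at most $3/4$ over all universes, so fewer than $k$ exceed $3/(4k)$. A universe with $q(u)>3/k$ is therefore removed for every choice of signs, and its sign does not affect $G_j(q)$.

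Changing any other sign changes $G_j(q)$ by at most $q(u)/2$. The squares of these bounds sum to at most $3/(4k)$. McDiarmid's inequality gives
$$\mathbb P\big(|G_j(q)-g(q)|>\gamma/2\big)\le2e^{-k\gamma^2/2}.$$
The event $\{j_{t-1}<j\}$, and the value of $q_t$ on that event, are determined by the seed and $\sigma_1,\dots,\sigma_{j-1}$. Conditioning on these and taking a union bound shows that (a) fails with probability at most $2TMe^{-k\gamma^2/2}$.

*Step 2: Many universes have a large sign sum.* Let
$$Q=\Big\{u:\sum_j\sigma_j(u)\ge\lambda M\Big\},\qquad\psi=\mathbb P(u\in Q).$$
We may assume $n\ge72$. If the signs instead had mean $2\lambda$, Chebyshev's inequality would give $u\in Q$ with probability at least $1-36/n\ge1/2$. That law on $M$ signs has KL divergence at most $4\lambda^2M=n/9$ from the uniform law. Data processing yields $\frac12\ln(1/\psi)-\ln2\le n/9$, so $\psi\ge N^{-1/4}$.

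*Step 3: Every family is poor on $Q$.* By symmetry, $\mathbb E[\sigma_j(u)\mathbf 1[u\in Q]]\ge\lambda\psi$ for every $j$. Apply Hoeffding's inequality across universes to $\mathbf 1[u\in Q]$ and to $(\sigma_j(u)-\lambda/2)\mathbf 1[u\in Q]$. Except with probability $(M+1)e^{-\lambda^2\sqrt N/8}$,
$$|Q|\ge N^{3/4}/2\qquad\text{and}\qquad\frac1{|Q|}\sum_{u\in Q}\sigma_j(u)\ge\lambda/2\quad\text{for all }j.$$
Every model other than $\star$ then has average loss at least $\frac12+4\varepsilon-4N^{-1/4}$ on $Q$.

Since $\gamma^2\ge cM^{-3}$ and $\lambda^2\ge c/M$, a large $C_1$ makes the two failure probabilities sum to at most $1/2$. It also ensures $4N^{-1/4}\le\varepsilon$. The Learner never returns $\star$, so $W\ge\frac12+3\varepsilon$, whereas $V\le\frac12+2\varepsilon$. ∎

**Lemma B.3.** *Suppose that, against every budget-$D$ Generator, property (a) of Lemma B.2 implies $R(I)\le\rho(|I|)$ for all intervals $I$. Then $\varepsilon^*\ge\varepsilon/2$.*

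*Proof.* Modify the clocked Learner as follows. The first time its proposed response would violate the bound on an interval ending in the current round, it switches permanently to exact minimization.

Exact rounds add no positive regret against any model, and $m\rho(m)$ is nondecreasing. The modified Learner is therefore $\rho$-tracking for every choice of signs. Against a budget-$D$ Generator it never switches on the event of Lemma B.2. Since $W\ge V$ always, $\mathbb E(W-V)\ge\varepsilon/2$. Averaging over the signs gives a fixed instance. ∎

**Proof of the lower bound in Theorem 5.4.** It suffices to prove the bound for each of the three terms separately.

*Step 1: The iteration term.* Take $M=\max(T,\lceil n\rceil)$ and $j_t=t$. The condition on $N$ holds when $C_0$ is large enough. Under (a), the Learner's loss in round $t$ is at most $g(q_t)+\gamma t+\gamma/2$. Every unreleased model, including $\star$, has at least this loss. All responses are thus exact, and Lemma B.3 gives
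$$\varepsilon^*\ge c\min\{1,\sqrt{n/T}\}. \tag{8}$$

*Step 2: The exponential term.* Let $J=\lceil8D+4\rceil$, so that $e^{-6D}\le32\cdot2^{-J}$. If $N\ge4^J$, use the nested instance with $B=4$ and $p=1/2$. Lemma B.1(b) gives $\mathbb P(\mathcal E)\le1/2$, so $\varepsilon^*\ge2^{-J-1}$. If $N<4^J$, then $2^{-J}<N^{-1/2}\le T^{-1/2}$, and (8) applies. In both cases $\varepsilon^*\ge ce^{-6D}$.

*Step 3: Parameters for the remaining term.* Put $\Gamma'=\min(1,\Gamma)$ and $K=4\cdot6144$. By Steps 1 and 2, we may assume $\Gamma'\ge K\sqrt{n/T}$ and $D\ge1$. Use the staircase instance with $M=\lceil K^2n/\Gamma'^2\rceil$. Then $n\le M\le T$ and $c\Gamma'\le\varepsilon\le\Gamma'$. Define $S_0=\varepsilon M/(32D)$, so that $S_0\le T$ and
$$\frac n{S_0D}=6144\sqrt{n/M}\le\Gamma/4. \tag{9}$$

Suppose first that $S_0<1$. Then (9) and $\Gamma\le\rho(T)+n/D$ give $\rho(T)\ge\Gamma/2$. Take two models with constant losses $0$ and $\Gamma'/2$. The Learner that always returns the second is $\rho$-tracking, so $\varepsilon^*\ge\Gamma'/2$.

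Now suppose $S_0\ge1$. Put $S=\lfloor S_0\rfloor\ge S_0/2$ and $m_0=\lfloor T/S\rfloor$. By (9) and the definition of $\Gamma$, we have $S\rho(m_0)\ge\Gamma/2$. With $b=2D/M$, it follows that
$$2b=\frac{\varepsilon}{8S_0}\le\min\{\varepsilon/8,\ \rho(m_0)\}. \tag{10}$$

*Step 4: The clock.* Let $D_t$ be the movement from $q_1$ through $q_t$. Set
$$\nu_t=\frac M2\Big(\frac tT+\frac{D_t}D\Big),\qquad j_t=\min\{M,\lceil\nu_t\rceil\}.$$
Under budget $D$, we have $j_t=\lceil\nu_t\rceil$. Assume (a), and let $t'$ be the first round with $j_{t'}=j_t$. Then $\nu_t-\nu_{t'}<1$, so $\mathrm{TV}(q_t,q_{t'})\le b$. Apply (a) to family $j_t$ in round $t'$, and use the Lipschitz bounds for $G_{j_t}$ and $g$:
$$F_{q_t}(\theta_t)\le g(q_t)+\gamma j_t+\gamma/2+2b. \tag{11}$$

*Step 5: The Learner tracks.* By (10) and (11), the Learner's loss is at most $\frac12+2\varepsilon$, so $\star$ is never better. Fix a comparator in family $j$. When $j\le j_t$, it is no better than the Learner. When $j>j_t$, (a) and (11) bound its advantage by
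$$2b-\gamma(j-j_t-1).$$
This is at most $2b$. It is positive only if $\nu_t\in(j-2-2b/\gamma,\ j-1]$, an interval of length $1+4D/\varepsilon\le8D/\varepsilon$. Since $\nu_t$ increases by at least $M/(2T)$ per round, the number of such rounds is at most
$$\Big\lceil\frac{16DT}{\varepsilon M}\Big\rceil=\Big\lceil\frac T{2S_0}\Big\rceil\le m_0.$$
The total regret on any interval of length $m$ is therefore at most $2b\min(m,m_0)$. By (10) and the two monotonicity properties of a profile, this is at most $m\rho(m)$. Lemma B.3 gives $\varepsilon^*\ge\varepsilon/2\ge c\Gamma'$.

The last assertion of the theorem follows because $D\ge\ln T$ implies $e^{-D/2}\le T^{-1/2}$. ∎

### B.3 Proofs for Section 5.3

**Proof of Theorem 5.5(i).** Let $\Lambda=Cn/\varepsilon$ with $C\ge1$ chosen below, and set $T=\lceil\Lambda^3/n\rceil$ and $h=\Lambda/T$. Then $h\le1$ and $Th^2\le n/\Lambda\le1$. Start from uniform $q_1$ and $v_0=0$, and update
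$$v_t=(1-h)v_{t-1}+h\ell_t,\qquad q_{t+1}\propto q_te^{hv_t}.$$
Output uniform weights. For the analysis, extend the run by one round and write
$$H_t=\langle q_t,\ell_t\rangle=H(q_t),\qquad\mu_t=\langle q_t,v_t\rangle,\qquad s_t=\mathrm{Var}_{q_t}(v_t).$$
Since $v_t\in[0,1]^N$, Taylor expansion gives
$$\langle q_{t+1}-q_t,f\rangle=h\,\mathrm{Cov}_{q_t}(v_t,f)+O(h^2)\qquad(\|f\|_\infty\le1). \tag{12}$$

*Step 1: An energy inequality.* Exactness gives $H_t\le\langle q_t,\ell_{t+1}\rangle$. Hence
$$H_{t+1}-H_t\ge h\,\mathrm{Cov}_{q_t}(v_t,\ell_{t+1})-O(h^2).$$
Because $q_{t+1}\le e^hq_t$ coordinatewise, $\mathrm{Var}_{q_{t+1}}(v_t)\le e^hs_t$. Expanding the variance of $v_{t+1}=v_t+h(\ell_{t+1}-v_t)$ gives
$$s_{t+1}-s_t\le2h\,\mathrm{Cov}_{q_t}(v_t,\ell_{t+1})-hs_t+O(h^2).$$
The energy $e_t=V-H_t+s_t/2$ lies in $[0,2]$ and therefore satisfies
$$\tfrac h2s_t\le e_t-e_{t+1}+O(h^2). \tag{13}$$
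In particular, $h\sum_{t\le T}s_t=O(1)$.

*Step 2: Robust loss.* By (12),
$$\mu_{t+1}-\mu_t=hs_t+h(H_{t+1}-\mu_t)+O(h^2),$$
so $h\sum_t\mu_t\le h\sum_tH_t+O(1)$. The exponential-weights inequality from Appendix B.1 gives $h\sum_tv_t(u)\le n+h\sum_t\mu_t+O(1)$ for every $u$. The recursion for $v_t$ gives $h\sum_t\ell_t(u)\le1+h\sum_tv_t(u)$. Together these imply
$$\Lambda(W-V)+h\sum_t(V-H_t)\le n+O(1).$$
Both terms on the left are nonnegative. Thus $W-V\le\varepsilon$ for a large enough $C$, and $h\sum_te_t=O(n)$.

*Step 3: Length.* Multiply (13) by $n+ht$ and sum by parts:
$$\tfrac12\sum_th(n+ht)s_t\le ne_1+h\sum_te_t+O((n+\Lambda)Th^2)=O(n).$$
Bounding KL by the chi-squared divergence gives $\mathrm{KL}(q_{t+1}\Vert q_t)\le\mathrm{Var}_{q_t}(e^{hv_t})\le9h^2s_t$. By Cauchy–Schwarz,
$$\mathrm{Len}\le3\Big(\sum_th(n+ht)s_t\Big)^{1/2}\Big(\sum_t\frac h{n+ht}\Big)^{1/2}=O\big(\sqrt{n\ln(1+\Lambda/n)}\big).\qquad∎$$

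**Proof of Theorem 5.5(ii).** Use the nested instance with $B=4$, $J=\lfloor\log_4N\rfloor$, and $(1-p)^J=2\varepsilon$. Outside $\mathcal E$ the excess loss is $2\varepsilon$, so $\mathbb P(\mathcal E)\ge1/2$.

Let $x=\ln(1/(2\varepsilon))/J$. Then $x\le n/J\le2\ln4$, and hence $p=1-e^{-x}\ge x/3$. Lemma B.1(b) gives
$$\mathbb E\,\mathrm{Len}\ge\tfrac14\sqrt{J\ln(1/(2\varepsilon))/3}-\tfrac12.$$
Since $J\asymp n$ and $\varepsilon\le1/8$, averaging over the secret proves the claim. ∎

### B.4 Proofs for Section 6

**Proof of Corollary 6.1.** If $n>T$, both $\varepsilon^*$ and all capped entries have order one. Assume $n\le T$. Balance the two terms defining $\Gamma$, and round the resulting $S$ into $[1,T]$. For $\rho\equiv\zeta\ge0$, this gives
$$\Gamma\asymp\zeta+\sqrt{\zeta n/D}+n/(TD).$$
For $\rho(m)=m^{-1/2}$, the balance is at $S=(n^2T/D^2)^{1/5}$, which gives
$$\Gamma\asymp T^{-1/2}+(n^3/(TD^3))^{1/5}+n/(TD).$$
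The terms $T^{-1/2}$ and $n/(TD)$ are $O(\sqrt{n/T})$. Apply Theorem 5.4. ∎

**Proof of Proposition 6.2.** Let $\mathcal U=\{\pm1\}^2$. Take two models with losses $\frac12\pm\frac14u_1+4\varepsilon u_2$, and a model $\star$ with constant loss $\frac12+2\varepsilon$. Every mixture of the first two has robust loss at least $\frac12+4\varepsilon$. So $W\le V+\varepsilon$ requires the Learner to return $\star$. In the first such round $t^*$, exactness forces $\mathbb E_{q_{t^*}}u_2\ge1/2$.

For $t\le t^*$ we have $q_t\propto e^{x_tu_1+y_tu_2}$, where $x_1=y_1=0$ and, for $t<t^*$,
$$x_{t+1}=(1-\alpha_t)x_t-\tfrac{\eta_t}4\,\mathrm{sign}(x_t),\qquad y_{t+1}=(1-\alpha_t)y_t+4\varepsilon\eta_t.$$
Here $\mathrm{sign}(0)\in\{\pm1\}$ reflects tie-breaking. Since $1/2\le\tanh y_{t^*}\le y_{t^*}$, we obtain $\sum_{t<t^*}\eta_t\ge1/(8\varepsilon)$.

By induction $|x_t|\le1/4$, and the recursion gives $|x_{t+1}-x_t|\ge\eta_t/4$. Taking whichever of the first two models has the larger change in objective,
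$$\delta_t\ge\tfrac14|\tanh x_{t+1}-\tanh x_t|\ge\eta_t/20.$$
Summing over $t<t^*$ proves the claim. ∎

**Proof of Corollary 6.3.** Take $S=\beta=\lceil T^{1/5}\rceil$, $m=\lfloor T/S\rfloor$, and $D_0=\frac15\ln T$. Run SGD with step size $\alpha=d_\Theta/(G\sqrt m)$ and stochastic subgradients $g_t$. The projected-gradient inequality (Zinkevich, 2003) gives, for every stage and every $\theta$,
$$\sum_{t\in I_s}\langle g_t,\theta_t-\theta\rangle\le\frac{d_\Theta^2}{2\alpha}+\frac{\alpha mG^2}2=d_\Theta G\sqrt m.$$
Let $\xi_t$ be the conditional mean of $g_t$ minus $g_t$. These are martingale differences with $\mathbb E\|\xi_t\|^2\le G^2$, so
$$\mathbb E\sup_\theta\sum_{t\in I_s}\langle\xi_t,\theta_t-\theta\rangle\le d_\Theta\,\mathbb E\Big\|\sum_{t\in I_s}\xi_t\Big\|\le d_\Theta G\sqrt m.$$
Convexity yields $\mathbb ER(I_s)\le2d_\Theta G/\sqrt m$. Theorem 5.1 now gives the drift bound and
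$$\mathbb EW-V\le T^{-1/5}+\frac{2d_\Theta GS}{\sqrt m}+\frac{2n}S+\frac1m=O\big((n+d_\Theta G)T^{-1/5}\big).$$
By Jensen's inequality, the robust loss of $\sum_t\omega_t\theta_t$ is at most $W$. ∎
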